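# Lower bounds for revealing Braess's paradox over a range of demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braess's paradox (BP) occurs when removing paths from a routing game lowers the cost at Wardrop equilibrium. For single origin-destination games with affine costs, Verbree and Cherukuri showed that a finite family of affine functions of the demand reveals every occurrence of BP. They asked whether the relevant members can be selected efficiently. We determine, for the same class of games, how many members are needed in the worst case. In the first part we encode Boolean formulas in the set of demands at which BP occurs. This gives acyclic networks with $O(k)$ edges and $O(k)$ paths in which BP appears and disappears at least $2^k$ times. It also shows that deciding whether BP occurs throughout a given range of demands is $\Pi_2^p$-complete. Both facts hold for edge removal as well. In the second part we consider the best cost attainable by removing paths. With $q$ edges, the worst-case number of functions needed is $2^{\Theta(q)}$ to reveal every paradox and $2^{\Theta(q^2)}$ to give this best cost exactly. In contrast, $O(\delta^{-1}q\log 2q)$ functions always give it within a factor $1+\delta$, for $0<\delta\le1$.

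## 1 Introduction

Closing a route in a congested network can shorten the trip of every driver. This is Braess's paradox (BP) [1]. Whether it occurs depends on the demand, and a real network serves many levels of demand. A planner therefore needs to know the set of demands at which some closure helps, and how much can be gained there.

Verbree and Cherukuri [2] provide a tool for this task when costs are affine. Remove some paths, take one affine piece of the resulting equilibrium cost, and extend it to lower demands. Wherever the extension lies below the original equilibrium cost, BP is present, and every occurrence of BP can be found in this way. There are exponentially many sets of paths to try. However, one extension covers a whole range of demands, so a short and well-chosen list might be enough. The conclusion of [2] asks to what extent the sets giving the tightest bounds can be selected efficiently. We show that in general no short list exists, however much effort goes into choosing it.

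### Literature review

For the Wheatstone network with affine costs, the demands at which the bridge causes BP are known explicitly [3, 4]. A single edge added to a uniform grid is treated in [5]. For general affine networks, the set of demands with BP is bounded [2]. The topologies that exclude the edge version of BP at every demand are characterized in [6].

The closest lower bounds are of two kinds. First, Roughgarden [7] proved that detecting the edge version of BP at one demand is NP-hard. Second, Klimm and Warode [8] and Cominetti, Dose and Scarsini [9] showed that the equilibrium can have exponentially many breakpoints as the demand varies. In the same direction, Disser and Skutella [10] made a minimum-cost flow of growing value solve an NP-hard problem. These results do not say how often BP can come and go. To separate two intervals with BP, one needs a demand at which *no* removal helps. We know of no earlier exponential lower bound on the number of these intervals, and of no hardness result for BP at the second level of the polynomial hierarchy.

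Our first construction borrows from the theory of electrical and neural networks. Scellier and Mishra [11] simulate feedforward ReLU networks with resistors and diodes by scaling successive layers. They represent signs by doubling vertices, a device that also appears in [12]. Iterating a zigzag map to obtain exponentially many oscillations is familiar from [13]. What we add is a realization as a routing game with few paths, together with control of the equilibrium cost under all removals at once. The second construction counts hyperplanes spanned by vertices of a cube, in the spirit of the enumeration of threshold functions [14], and uses a theorem of Tikhomirov [15].

### Statement of contributions

We consider non-atomic, single origin-destination games whose edge costs are affine with non-negative coefficients. The first part concerns the set of demands with BP.

1. The main result (Proposition 4.1) turns a 3-CNF formula $\varphi(x,y)$ into an acyclic network with linearly many edges and paths. Each $x$ has its own interval of demands, on which BP occurs exactly when $\varphi(x,\cdot)$ is satisfiable.
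2. With $O(k)$ edges and paths, BP can occur on at least $2^k$ separate intervals, and at least $2^{k-1}$ affine extensions can be needed to reveal it (Corollary 4.6).
3. Deciding whether BP occurs at every demand in a given interval is $\Pi_2^p$-complete, even when all paths are listed in the input (Corollary 4.7).

The second part concerns the tightest bounds under path removal.

1. On a chain of $k$ pairs of parallel edges, the worst-case number of extensions needed to give the best attainable cost is $2^{(1+o(1))k^2}$ (Proposition 5.1). This far exceeds the number of subgraphs.
2. Both lower bounds are optimal up to the constant in the exponent. If a fixed relative error is tolerated, almost linearly many extensions suffice (Proposition 5.2).

The relative gains in our constructions are very small. The last result shows that an exponential lower bound has to rely on small gains.

### Notation

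We write $[m]=\{1,\dots,m\}$ and $a_+=\max(a,0)$. In an expression containing $\pm$ and $\mp$, either all upper signs or all lower signs are taken. A 3-CNF formula is a conjunction of clauses, each on at most three variables.

## 2 Model and problem statement

Take a directed graph with $q$ edges, possibly parallel, an origin $v_o$ and a destination $v_d$. Let $\mathcal P$ be the set of all acyclic paths from $v_o$ to $v_d$, and let $n=|\mathcal P|$. A flow of demand $D$ is a vector $f\in\mathbb R^{\mathcal P}_{\ge0}$ with sum $D$. It puts the load $f_e=\sum_{p\ni e}f_p$ on edge $e$, whose cost is
$$C_e(f_e)=\alpha_ef_e+\beta_e,\qquad \alpha_e,\beta_e\ge0 .$$
The cost of a path is the sum of the costs of its edges.

For a non-empty set $\mathcal S\subseteq\mathcal P$, the *game on $\mathcal S$* allows only flows supported on $\mathcal S$. Such a flow is a *Wardrop equilibrium* (WE) if every path it uses is cheapest within $\mathcal S$. The common cost of these paths is denoted by $\lambda_{\mathcal S}(D)$. We put
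$$\lambda=\lambda_{\mathcal P},\qquad \lambda^*(D)=\min_{\emptyset\ne\mathcal S\subseteq\mathcal P}\lambda_{\mathcal S}(D).$$

**Definition 2.1** *(Braess's paradox).* A set $\mathcal S$ is *improving* at $D$ if $\lambda_{\mathcal S}(D)<\lambda(D)$, and BP occurs at $D$ if such a set exists. In the *edge version*, $\mathcal S$ must consist of all paths of a subgraph. BP for the game on a subset of $\mathcal P$ is defined in the same way.

**Definition 2.2** *(Affine extensions [2]).* An *affine extension* is a pair $(u,T)$, where $u$ is an affine function that agrees with some $\lambda_{\mathcal S}$ on a non-degenerate interval with right endpoint $T\le\infty$. It *applies* at the demands $D\le T$. We write $u_{\mathcal S}$ for the function that agrees with $\lambda_{\mathcal S}$ at all large demands.

**Definition 2.3** *(Number of extensions needed).* Let $N_{\rm rev}$ be the least size of a family of affine extensions such that, at each demand $D$ with BP, some member applies and satisfies $u(D)<\lambda(D)$. For $\delta\ge0$, let $N_\delta$ be the least size of a family such that, at each $D>0$, some member applies and satisfies $u(D)\le(1+\delta)\lambda^*(D)$.

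The families may depend on the game in any way. Clearly $N_{\rm rev}\le N_0$. Our problem is to determine how large these numbers can be.

**Example 2.4** *(Wheatstone network).* The classical network has two edges of cost $f_e$, two of cost $1$, and a bridge of cost zero. Here $\lambda$ equals $2D$, $2$ and $1+D/2$ on $[0,1]$, $[1,2]$ and $[2,\infty)$, while $\lambda^*(D)=\min(2D,1+D/2)$. BP occurs on $(2/3,2)$, and we have $N_{\rm rev}=1$ and $N_0=2$.

## 3 Preliminaries

We collect the known results that we use. Let $V_{\mathcal S}(D)$ be the minimum of the potential $\sum_e\int_0^{f_e}C_e$ over flows of demand $D$ supported on $\mathcal S$.

**Proposition 3.1** *(Basic properties [16], [9], [2, Section 3]).* The WE of the game on $\mathcal S$ are the minimizers of the potential. The function $\lambda_{\mathcal S}=V_{\mathcal S}'$ is continuous, non-decreasing and piece-wise affine with finitely many pieces. The function $\lambda$ has at most $2^{\min(n,q)}$ pieces.

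**Proposition 3.2** *(Two tests for BP [2, Lemma 5.12 and Proposition 5.14]).*

1. Every affine extension satisfies $u(D)\ge\lambda^*(D)$ wherever it applies.
2. Suppose that the game on $\mathcal S$ has no BP at $D>0$. Then it has a WE $f$ at $D$, and there is a flow $g$ of demand $1$, such that $f+\tau g$ is a WE for all small $\tau\ge0$.

In the second statement, let $\mathcal U$ be the support of $f+g$. The paths of $\mathcal U$ have equal costs under $f+\tau g$ for small $\tau>0$. Costs are affine, so this holds for all $\tau\ge0$. Therefore
$$\lambda_{\mathcal U}=u_{\mathcal U}\text{ on }[D,\infty),\qquad V_{\mathcal U}=V_{\mathcal S}\text{ and }\lambda_{\mathcal U}=\lambda_{\mathcal S}\text{ on }[D,D+\tau_0]\tag{1}$$
for some $\tau_0>0$. The next statement is essentially contained in the proof of [2, Proposition 5.15].

**Lemma 3.3** *(The best cost is a lower envelope).* For each $D>0$ there is a set $\mathcal S$ of paths with linearly independent edge-incidence vectors such that $\lambda^*(D)=\lambda_{\mathcal S}(D)=u_{\mathcal S}(D)$. In particular, $\lambda^*=\min_{\mathcal S}u_{\mathcal S}$ is concave.

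*Proof.* Take an inclusion-minimal $\mathcal S$ with $\lambda_{\mathcal S}(D)=\lambda^*(D)$. Every WE of this game at $D$ uses all of $\mathcal S$. A linear dependence would allow us to empty one path without changing any load, so there is none. The game on $\mathcal S$ has no BP at $D$, and minimality forces $\mathcal U=\mathcal S$ in (1). The last claim now follows from Proposition 3.2(1). ∎

## 4 Revealing BP over a range of demands

The main result of this section is the following.

**Proposition 4.1** *(Encoding a formula in the demands with BP).* Let $\varphi(x,y)$ be a 3-CNF formula with $M$ clauses, where $x\in\{0,1\}^k$, $y\in\{0,1\}^l$ and $k,l,M\ge1$. One can construct in polynomial time a routing game with rational coefficients and rational numbers $0<D^-<D^+$ with the following properties. The graph is acyclic and has $O(k+l+M)$ edges and paths, each path having at most four edges. The range $[D^-,D^+]$ contains disjoint non-degenerate intervals $\mathcal I_x$, ordered lexicographically in $x$, such that:

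1. BP occurs at $D\in\mathcal I_x$ if and only if $\varphi(x,\cdot)$ is satisfiable.
2. Each set $\mathcal S$ determines an assignment $y(\mathcal S)$. If $\mathcal S$ is improving at some $D\in\mathcal I_x$, then $\varphi(x,y(\mathcal S))$ is true.
3. If $\varphi(x,\cdot)$ is satisfiable for every $x$, then BP occurs at every $D\in[D^-,D^+]$.

The same statements hold for the edge version of BP.

We first realize a class of complementarity problems as routing games. We then make these problems behave like circuits, and finally choose the circuit.

### 4.1 Coupled Wheatstone networks

Let $L$ be a symmetric $m\times m$ matrix with unit diagonal and $g_j:=\sum_{i\ne j}|L_{ij}|\le1/10$ for all $j$. Let $b,c\in\mathbb R^m$. We call the indices $j\in[m]$ *units* and fix a set $G\subseteq[m]$ of *gates*. For $K\subseteq G$ and $t\in\mathbb R$, consider
$$L\zeta+\rho=b+tc,\qquad
\begin{cases}\zeta_j\le0\le\rho_j,\ \ \zeta_j\rho_j=0,&j\in K,\\ \rho_j=0,&j\notin K.\end{cases}\tag{2}$$
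These are the optimality conditions for minimizing $\frac12\zeta^\top L\zeta-(b+tc)^\top\zeta$ subject to $\zeta_j\le0$ for $j\in K$. Since $L$ is positive definite, the solution is unique and continuous in $t$. Put $\Phi_K(t)=c^\top\zeta$.

In the network below, each gate has an edge called its *bridge*. A *base path* is a path that uses no bridge. We let $K(\mathcal S)$ be the set of gates whose bridge lies on some path of $\mathcal S$.

**Lemma 4.2** *(Realization as a routing game).* There are an acyclic routing game and a continuous, positive, strictly increasing map $t\mapsto D(t)$ on $[0,1]$ such that $\mathcal S$ is improving at $D(t)$ if and only if
$$\mathcal S\text{ contains all base paths and }\Phi_{K(\mathcal S)}(t)<\Phi_G(t).$$
The numbers of edges and paths are linear in the number of non-zero entries of $L$, and every path has at most four edges. For rational data, the game can be built in polynomial time.

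*Proof.* Let $\omega$ be the minimum of $1/10$ and the non-zero numbers $|L_{ij}|$, and put $\eta=\omega^2/(2000m)$. Scaling $(b,c)$ by a positive factor scales every $\Phi_K$ by its square. We may therefore assume $\|b\|_\infty,\|c\|_\infty\le\eta$. For $|t|\le1$, row $j$ of (2) gives $|\zeta_j|+\rho_j=|\zeta_j+\rho_j|\le2\eta+\|\zeta\|_\infty/10$. Hence
$$|\zeta_j|+\rho_j\le3\eta .\tag{3}$$

*Step 1: The network.* An edge with *conductance* $\kappa$ and *offset* $\sigma$ has cost $(f_e+\sigma)/\kappa$. Put $\bar b=b-2c$. For each unit $j$, take two vertices $j^+,j^-$ and the following four edges.

| Edge | Conductance | Offset |
|---|---|---|
| $(v_o,j^\pm)$ | $(1-g_j)/2\mp c_j$ | $(\pm\bar b_j)_+$ |
| $(j^\pm,v_d)$ | $(1-3g_j)/2\pm c_j$ | $(\mp\bar b_j)_+$ |

For $j\in G$, add the bridge $(j^-,j^+)$ with cost zero.

For each pair $i<j$ with $L_{ij}\ne0$, add two *junction* vertices, each with an edge to $v_d$. If $L_{ij}<0$, one junction receives edges from $i^+,j^+$ and the other from $i^-,j^-$. If $L_{ij}>0$, one receives edges from $i^+,j^-$ and the other from $i^-,j^+$. These six edges have conductance $3|L_{ij}|$ and offset zero.

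Call the non-bridge edges leaving a vertex $j^\pm$ its *exits*. Every path uses exactly one exit. Every exit lies on exactly one base path and on at most one other path. The claims about size follow.

*Step 2: Sets containing all base paths.* Let $\mathcal S$ be such a set, let $K=K(\mathcal S)$ and $|t|\le1$, and put $\Lambda=2+t$. Assign the height $0$ to $v_o$, the height $\Lambda$ to $v_d$, and the height $\Lambda/2\pm\zeta_j$ to $j^\pm$. A junction gets the average height of its three neighbours. Give each non-bridge edge the load at which its cost equals the height of its head minus the height of its tail. Give bridge $j$ the load $\rho_j$.

Flow is conserved at the junctions. The exit from $j^\pm$ to the junction shared with unit $i$ carries
$$|L_{ij}|\Lambda/2\mp\big(2|L_{ij}|\zeta_j+L_{ij}\zeta_i\big).$$
The total load on the exits of $j^\pm$, minus the load on $(v_o,j^\pm)$, is therefore
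$$\begin{aligned}
&\Big(\tfrac{1-3g_j}2\pm c_j\Big)\Big(\tfrac\Lambda2\mp\zeta_j\Big)+g_j\tfrac\Lambda2\mp\Big(2g_j\zeta_j+\sum_{i\ne j}L_{ij}\zeta_i\Big)-\Big(\tfrac{1-g_j}2\mp c_j\Big)\Big(\tfrac\Lambda2\pm\zeta_j\Big)\pm\bar b_j\\
&\qquad=\pm(\Lambda c+\bar b-L\zeta)_j=\pm\rho_j .
\end{aligned}$$
So flow is also conserved at $j^\pm$.

By (3), every exit carries at least $\omega/3$, while $\rho_j\le\omega/12$. For each $j\in K$, route $\rho_j$ on one path of $\mathcal S$ through bridge $j$. Route the remaining load of each exit on its base path. This is a flow on $\mathcal S$ with the prescribed loads. Base paths cost $\Lambda$, and paths through bridge $j$ cost $\Lambda-2\zeta_j$. By (2), the flow is a WE of cost $\Lambda$. Its demand is
$$D_K(t)=\sum_j\Big((1-g_j)\tfrac\Lambda2-|\bar b_j|\Big)-2\Phi_K(t)\in(0,2m].\tag{4}$$

Put $D(t)=D_G(t)$. This map is strictly increasing because $\lambda(D(t))=2+t$. Now let $t\in[0,1]$. If $\Phi_K(t)\ge\Phi_G(t)$, then $D_K(t)\le D(t)$, so $\lambda_{\mathcal S}(D(t))\ge2+t$. If $\Phi_K(t)<\Phi_G(t)$, then $D_K(t')>D(t)$ for some $t'$ slightly below $t$, so $\lambda_{\mathcal S}(D(t))\le2+t'<2+t$.

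*Step 3: Sets missing a base path.* At the demand $D=D(t)$, let $f$ be the WE of the full game from Step 2, and let $\tilde f$ be a WE on $\mathcal S$. Put $\Delta_e=\tilde f_e-f_e$. Comparing total costs gives
$$D\big(\lambda_{\mathcal S}(D)-\lambda(D)\big)=\sum_e\alpha_e\Delta_e^2+2\sum_eC_e(f_e)\Delta_e-\sum_e\beta_e\Delta_e .$$
The second sum is non-negative because $f$ is a WE on $\mathcal P$. A path has at most two edges with $\beta_e>0$, and these have $\beta_e\le9\eta$. So the third sum is at most $18\eta D\le36m\eta$.

Let $e$ be the exit of the missing base path. If $e$ leaves $j^-$, no other path uses it, so $|\Delta_e|\ge\omega/3$. If $e$ leaves $j^+$, consider the load on $(v_o,j^+)$ minus the loads on the other exits of $j^+$. This is at most $0$ under $\tilde f$, and equals $f_e-\rho_j\ge\omega/4$ under $f$.

In both cases, the numbers $|\Delta_{e'}|$ over the non-bridge edges $e'$ at this vertex sum to at least $\omega/4$. The conductances $1/\alpha_{e'}$ of these edges sum to $1+g_j\le2$. By the Cauchy–Schwarz inequality, the first sum is at least $\omega^2/32>36m\eta$. Thus $\mathcal S$ is not improving. ∎

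Every set $K\subseteq G$ can be obtained by deleting bridges. The path and edge versions of BP therefore coincide at the demands $D(t)$.

### 4.2 Layered systems

Give each unit $j$ a *level* $\ell_j\in[h]$ and an affine *rule*
$$F_j(t,z)=\hat b_j+\hat c_jt+\sum_{i:\,\ell_i<\ell_j}w_{ji}z_i .$$
For a small $\epsilon>0$, set
$$b_j=\epsilon^{\ell_j}\hat b_j,\qquad c_j=\epsilon^{\ell_j}\hat c_j,\qquad L_{ij}=L_{ji}=-\epsilon^{\ell_j-\ell_i}w_{ji}\quad(\ell_i<\ell_j).$$
The other off-diagonal entries of $L$ are zero. Define the *input* $a_j=\epsilon^{-\ell_j}(\zeta_j+\rho_j)$ and the *output* $z_j=\epsilon^{-\ell_j}\zeta_j$. Then (2) becomes
$$a_j=F_j(t,z)+\sum_{i:\,\ell_i>\ell_j}\epsilon^{2(\ell_i-\ell_j)}w_{ij}z_i,\qquad
z_j=\begin{cases}\min(a_j,0),&j\in K,\\ a_j,&j\notin K.\end{cases}\tag{5}$$

We also need a linearized system. For $B\subseteq G$, let $(\dot\zeta,\dot\rho)$ be the unique solution of $L\dot\zeta+\dot\rho=c$ with $\dot\zeta_j=0$ for $j\in B$ and $\dot\rho_j=0$ for $j\notin B$. The same scaling gives the *rates*
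$$\dot a_j=\hat c_j+\sum_{i:\,\ell_i<\ell_j}w_{ji}\dot z_i+\sum_{i:\,\ell_i>\ell_j}\epsilon^{2(\ell_i-\ell_j)}w_{ij}\dot z_i,\qquad
\dot z_j=\begin{cases}0,&j\in B,\\ \dot a_j,&j\notin B.\end{cases}\tag{6}$$

For $\epsilon=0$, both (5) and (6) can be evaluated level by level. We call the results the *ideal* values. Let $W\ge\max(m,3)$ be an integer that bounds the sum of the absolute values of all coefficients of all rules. In error estimates in this subsection and the next, $O(\cdot)$ hides at most a fixed power of $W^h$, uniformly in $t\in[0,1]$, $K$ and $B$.

**Lemma 4.3** *(Ideal values are accurate).* Let $\epsilon\le W^{-h}/10$. Then $g_j\le1/10$ for all $j$. All inputs, outputs and rates are $O(1)$ and differ from their ideal values by $O(\epsilon^2)$.

*Proof.* We have $g_j\le\epsilon W$. The ideal inputs are at most $W^h$ in absolute value. Let $Z=\max_j|a_j|$. The last sum in (5) is at most $\epsilon^2WZ$ in absolute value, and each map $a_j\mapsto z_j$ is 1-Lipschitz and fixes zero. By induction on the level, each input is within $\epsilon^2W^{h+1}Z$ of its ideal value. It follows that $Z\le2W^h$, which proves the claim for (5). The same argument applies to (6). ∎

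The next identity is an instance of electrical reciprocity. For any quantity in (2) or (5), let $\Delta$ denote its value for $K$ minus its value for $G$, at the same $t$.

**Lemma 4.4** *(Effect of removing bridges).* For all $K,B\subseteq G$,
$$\Phi_K(t)-\Phi_G(t)=\sum_j\epsilon^{2\ell_j}\dot a_jd_j,\qquad
d_j=\begin{cases}\Delta z_j,&j\in B,\\ \Delta z_j-\Delta a_j,&j\notin B.\end{cases}\tag{7}$$
If $j$ is not a gate, then $d_j=0$.

*Proof.* By (2), $L\Delta\zeta=-\Delta\rho$. Since $L$ is symmetric,
$$c^\top\Delta\zeta=(L\dot\zeta+\dot\rho)^\top\Delta\zeta=\dot\rho^\top\Delta\zeta-\dot\zeta^\top\Delta\rho .$$
After scaling, this is (7). A unit that is not a gate always has $z_j=a_j$. ∎

The identity is exact, and its terms have different orders of magnitude. This lets us compare the full game with every removal by looking at the lowest level that the removal disturbs.

### 4.3 Encoding a formula

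We now choose the rules, using $h=5k+2$ levels. Put $\theta=1/(4(M+l))$.

**The counter.** Stage $i\in[k]$ consists of the five units below, placed in this order on the levels $5i-4,\dots,5i$. We write $s_i=z_{S_i}$, and $s_0$ stands for $t$.

| Unit | Gate | Rule |
|---|---|---|
| $P_i$ | yes | $3s_{i-1}-1$ |
| $Q_i$ | yes | $3s_{i-1}-2$ |
| $X_i$ | no | $1-z_{P_i}+z_{Q_i}$ |
| $S_i$ | no | $3s_{i-1}-2z_{X_i}$ |
| $R_i$ | yes | $s_i+1$ |

For $K=G$, the ideal value of $s_i$ is $3s_{i-1}$, $2-3s_{i-1}$ or $3s_{i-1}-2$, according as $s_{i-1}$ lies in the first, middle or last third of $[0,1]$. In particular, it stays in $[0,1]$. The ideal output of $X_i$ is $0$ on the first third and $1$ on the last. On the middle third, the input of $R_i$ decreases as $s_{i-1}$ grows.

**The selectors.** Level $h-1$ consists of gates $Y_0,Y_1,\dots,Y_l$, each with the constant rule $1$. Given $K$, put $y_i=1$ if $Y_i\notin K$ and $y_i=0$ otherwise. Then $y_i$ is the ideal output of $Y_i$.

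**The last level.** We associate $x_i$ with the unit $X_i$ and $y_i$ with $Y_i$. For each clause, take every assignment to its variables that satisfies it, and extend this assignment by $y_0=1$. For each such extended assignment, level $h$ contains a *clause gate* with the rule
$$\theta t-1+2\sum_{j\text{ assigned }0}z_j+2\sum_{j\text{ assigned }1}(1-z_j).$$
On Boolean outputs, this equals $\theta t-1$ if the assignment is matched, and is at least $1$ otherwise. Level $h$ also contains one unit that is not a gate, with the rule
$$\theta t+\big(M-\tfrac12\big)z_{Y_0}+\theta\sum_{i=1}^lz_{Y_i}.$$

Fix $x\in\{0,1\}^k$ and $t\in[0,1]$. Let $H(K)$ be the sum of the outputs on level $h$ when we substitute $z_{X_i}=x_i$ and $z_{Y_i}=y_i$. If $\nu$ clauses are satisfied by $(x,y)$, then
$$H(K)-H(G)=y_0\Big(M-\tfrac12-(1-\theta t)\nu\Big)+\theta\sum_{i=1}^ly_i+\Xi .$$
Here $\Xi$ is the sum of the positive inputs of the clause gates outside $K$, and each such input is at least $1$. Two facts follow.

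- **(H1)** If $y_0=1$, $\nu=M$ and $K$ contains all clause gates, then $H(K)-H(G)\le-\frac12+\theta(M+l)=-\frac14$.
- **(H2)** If $K$ omits a selector or a clause gate, then $H(K)-H(G)\ge\theta$, unless $y_0=1$ and $\nu=M$.

For (H2), note that the first term is at least $1/2$ when $y_0=1$ and $\nu<M$. When $y_0=0$, every clause gate has positive input.

*Proof of Proposition 4.1.* Take the smallest admissible $W$ with $W\ge1/\theta$, and put $\epsilon=W^{-Ch}$ for a large absolute integer constant $C$. Every error $O(\epsilon^2)$ below is then smaller than $\frac1{10}\min(\theta^2,3^{-k})$. Apply Lemma 4.2, and set $D^-=D(0)$ and $D^+=D(1)$.

The matrix $L$ has $O(k+l+M)$ non-zero entries, and all numbers have polynomial bit length. For $K=G$ and $t\in\{0,1\}$, every gate has an ideal input of absolute value at least $1$. The signs in (2) are thus known, and $D^\pm$ are found from (4) by solving linear systems.

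Fix $t\in[0,1]$. Let $B$ consist of all selectors and of those counter gates whose actual input is positive for $K=G$. We use (7) with this set $B$.

*Step 1: Signs in the counter.* Mark the values for $K$ by a superscript. For a counter gate $j$, the choice of $B$ gives
$$d_j=z_j^K\ \text{ if }j\in B,\qquad d_j=z_j^K-a_j^K\ \text{ if }j\notin B.\tag{8}$$
Hence $d_j\le0$ for every counter gate $j\in K$.

By Lemma 4.3, every $R_i$ belongs to $B$, and $a_{P_i}=a_{Q_i}+1+O(\epsilon^2)$. So $Q_i\in B$ implies $P_i\in B$. Say that stage $i$ has type $0$ if neither of these two gates is in $B$, type $1$ if both are, and type $*$ if only $P_i$ is.

Suppose that no stage before $i$ has type $*$. Induction in (6) gives the ideal rates
$$\dot a_{P_i}=\dot a_{Q_i}=3^i,\qquad
(\dot z_{X_i},\dot z_{S_i},\dot a_{R_i})=\begin{cases}(0,\,3^i,\,3^i)&\text{for type }0\text{ or }1,\\(3^i,\,-3^i,\,-3^i)&\text{for type }*.\end{cases}\tag{9}$$

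*Step 2: A stage of type $*$ produces BP.* Let $i$ be the first such stage, and take $K=G\setminus\{R_i\}$. All gates below $R_i$ have positive rates by (9), so their terms in (7) are non-positive. For $R_i$ we have $\dot a_{R_i}=-3^i+O(\epsilon^2)$ and $d_{R_i}\ge1-O(\epsilon^2)$. Its term is therefore at most $-2\epsilon^{10i}$. The higher levels contribute $O(\epsilon^{10i+2})$. Thus $\Phi_K(t)<\Phi_G(t)$.

*Step 3: The two highest levels.* From now on, suppose that the types form a word $x\in\{0,1\}^k$. The rule of $X_i$ gives $z_{X_i}=x_i+O(\epsilon^2)$ for $K=G$. Consider any $K$ for which the ideal counter outputs are the same as for $G$. Then $\Delta z_{X_i}=O(\epsilon^2)$. For a unit $j$ on level $h$, equations (5), (6) and (9) give
$$\dot z_j=\dot a_j=\theta+O(\epsilon^2),\qquad \Delta a_j=\sum_Yw_{jY}\Delta z_Y+O(\epsilon^2),$$
where $Y$ runs over the selectors. A selector has a constant rule, so (6) gives exactly
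$$\dot a_Y=\epsilon^2\sum_{j:\,\ell_j=h}w_{jY}\dot a_j .$$
The levels $h-1$ and $h$ therefore contribute to (7) the amount
$$\epsilon^{2h}\sum_{j:\,\ell_j=h}\dot a_j\Big(\sum_Yw_{jY}\Delta z_Y+\Delta z_j-\Delta a_j\Big)
=\epsilon^{2h}\Big(\theta\big(H(K)-H(G)\big)+O(\epsilon^2)\Big).\tag{10}$$

*Step 4: A satisfying assignment produces BP.* Suppose that $\varphi(x,y)$ is true. Obtain $K$ from $G$ by deleting $Y_0$ and the gates $Y_i$ with $y_i=1$. The counter terms in (7) are non-positive by Step 1, and (10) is negative by (H1). So BP occurs at $D(t)$. Together with Step 2, this proves statement 3.

*Step 5: Nothing else produces BP on $\mathcal I_x$.* Let $\mathcal I_x$ be the image under $D(\cdot)$ of the interval of all
$$t=\sum_{i=1}^k2x_i3^{-i}+3^{-k}\tau,\qquad \tau\in[\tfrac13,\tfrac23].$$
These are the middle thirds of the intervals at stage $k$ of the Cantor construction, so they are disjoint and ordered lexicographically. For such $t$ and $K=G$, the ideal values satisfy $3s_{i-1}=2x_i+s_i$ and $3^{-k}\le s_i\le1-3^{-k}$ for $i\in[k]$. Hence every counter gate has an ideal input of absolute value at least $3^{-k}$, and the types form the word $x$. Let $K\subseteq G$ be arbitrary.

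Suppose first that $K$ omits a counter gate in $B$, and let $j$ be the lowest one. Omitting a gate with negative ideal input changes no ideal value. So the ideal inputs for $K$ and $G$ agree up to and including level $\ell_j$. On these levels, the actual inputs of the gates have the same signs as the ideal ones. By (8), all terms of (7) below level $\ell_j$ vanish. Moreover, $d_j\ge3^{-k}-O(\epsilon^2)$ and $\dot a_j\ge3-O(\epsilon^2)$. The higher levels contribute $O(\epsilon^{2\ell_j+2})$, so $\Phi_K(t)>\Phi_G(t)$.

Suppose next that $K$ contains all counter gates in $B$. By the same argument, the ideal counter outputs are unchanged and all counter terms vanish. So $\Phi_K(t)-\Phi_G(t)$ equals (10). If $K$ contains all selectors and clause gates, then the solution of (2) for $G$ also solves it for $K$, and the difference is zero. Otherwise, (H2) shows that the difference is positive unless $y_0=1$ and $\varphi(x,y)$ is true.

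Let $y(\mathcal S)=(y_1,\dots,y_l)$ be the assignment defined by $K(\mathcal S)$. Lemma 4.2 now gives statement 2. Statement 1 follows from statement 2 and Step 4. ∎

### 4.4 Implications for revealing BP

One affine function can pass below $\lambda$ on many separate intervals. The next result shows that many intervals nevertheless require many functions, because each interval has to be revealed all the way to its boundary.

**Lemma 4.5** *(Alternations require different extensions).* Let $0<D_1<E_1<\dots<D_r<E_r$. Suppose that BP occurs at each $E_i$ and is absent in a neighbourhood of each $D_i$. Then $N_{\rm rev}\ge r/2$.

*Proof.* Take a finite family that reveals every occurrence of BP. Let $\bar D_i\in(D_i,E_i)$ be the largest demand below $E_i$ without BP. Some member $(u,T)$ reveals BP along a sequence decreasing to $\bar D_i$. Then $T>\bar D_i$ and $u(\bar D_i)\le\lambda(\bar D_i)=\lambda^*(\bar D_i)$. By Proposition 3.2(1), equality holds.

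It suffices to show that one member cannot serve two indices $i$ and $j\ge i+2$. If it did, concavity of $\lambda^*$ and Proposition 3.2(1) would give $u=\lambda^*$ on $[\bar D_i,\bar D_j]$. The interior of this interval contains $D_{i+1}$ and $E_{i+1}$, and $\lambda=u$ near $D_{i+1}$. Applying (1) to $\mathcal P$ at $D_{i+1}$ gives a set $\mathcal U$ with $V_{\mathcal U}(D_{i+1})=V_{\mathcal P}(D_{i+1})$ and $\lambda_{\mathcal U}=u$ on $[D_{i+1},\infty)$. Since BP occurs at $E_{i+1}$,
$$V_{\mathcal U}(\bar D_j)-V_{\mathcal P}(\bar D_j)=\int_{D_{i+1}}^{\bar D_j}(\lambda^*-\lambda)<0 .$$
This is impossible, because $V_{\mathcal U}$ is a minimum over fewer flows. ∎

**Corollary 4.6** *(Exponentially many intervals with BP).* For each $k\ge1$ there is an acyclic routing game with $O(k)$ edges and $O(k)$ paths such that:

1. the set of demands with BP has at least $2^k$ connected components, in both the path and the edge version;
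2. there are $2^k$ demands with BP, no two of which have a common improving set;
3. $N_{\rm rev}\ge2^{k-1}$.

*Proof.* Apply Proposition 4.1 to
$$\varphi(x,y)=x_{k+1}\wedge\bigwedge_{i=1}^k\big((x_i\vee\neg y_i)\wedge(\neg x_i\vee y_i)\big).$$
The intervals $\mathcal I_x$ are alternately free of BP and subject to it. An improving set on $\mathcal I_x$ satisfies $y(\mathcal S)=(x_1,\dots,x_k)$. This proves the first two statements, and Lemma 4.5 gives the third. ∎

The second statement shows that the obstacle is not limited to affine bounds. A planner who computes the entire curve $\lambda_{\mathcal S}$ for each selected set still needs exponentially many sets.

**Corollary 4.7** *(Complexity of BP on a range).* The following problem is $\Pi_2^p$-complete, in both the path and the edge version. Given a routing game with rational coefficients, the list of its paths, and rational numbers $0<D^-\le D^+$, decide whether BP occurs at every $D\in[D^-,D^+]$.

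*Proof.* Deciding whether $\forall x\,\exists y\,\varphi(x,y)$ holds for a 3-CNF formula is $\Pi_2^p$-complete [17]. Statements 1 and 3 of Proposition 4.1 reduce this problem to ours. Membership is proved in Appendix A. ∎

In particular, unless the polynomial hierarchy collapses to NP, BP throughout a range has no system of polynomial-size certificates that can be checked in polynomial time.

## 5 The tightest affine bounds

We turn to $N_0$. A finite family that attains $\lambda^*$ at every demand must contain each affine piece of $\lambda^*$. By Lemma 3.3, $N_0$ is thus exactly the number of these pieces.

### 5.1 A lower bound on chains

The *chain of length $k$* consists of $k$ pairs of parallel edges joined in series. It has $2k$ edges. The chain of length two is the example used in [2] to distinguish path removal from edge removal.

**Proposition 5.1** *(Superexponentially many pieces).* As $k\to\infty$, the maximum of $N_0$ over all affine costs on the chain of length $k$ is $2^{(1+o(1))k^2}$. The lower bound is attained by costs for which $\lambda$ has only two pieces.

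The idea is to make all pairs but one so steep that their splits are practically fixed. A set of paths can then force the split on the remaining pair, and very many different splits can be forced.

*Proof.* The incidence vectors of the $2^k$ paths span a space of dimension $k+1$. Lemma 3.3 therefore gives $N_0\le2^{k(k+1)}$.

For the lower bound, put $m=k-1$. Number the pairs $0,\dots,m$ and label the edges of each pair by $0$ and $1$. A path is then a point $(p_0,p)\in\{0,1\}\times\{0,1\}^m$. For an affine function $\gamma:\mathbb R^m\to\mathbb R$, let
$$Z_\gamma=\{p\in\{0,1\}^m:\gamma(p)\in\{0,1\}\}.$$
Let $\mathcal A$ be the finite set of those $\gamma$ for which $Z_\gamma$ affinely spans $\mathbb R^m$. Its members have rational coefficients.

*Step 1: The size of $\mathcal A$.* Tikhomirov [15] proved that a uniformly random $r\times r$ matrix with entries $\pm1$ is singular with probability $(1/2+o(1))^r$. Multiplying the rows by signs makes the first column constant. So $k+1$ independent uniform vertices of the $k$-cube are affinely dependent with probability $P=2^{-k+o(k)}$.

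Draw $k$ vertices. The expected number of cube vertices in their affine hull is at most $2^kP$. For large $k$, Markov's inequality shows that with probability at least $1/2$ they span a hyperplane containing at most $2^{k+2}P=2^{o(k)}$ cube vertices. Each such hyperplane arises from $2^{o(k^2)}$ of the $2^{k^2}$ possible draws. Hence at least $2^{(1-o(1))k^2}$ hyperplanes are spanned by cube vertices.

By symmetry, at least a fraction $1/k$ of them have an equation involving $p_0$. These are graphs of members of $\mathcal A$, so $|\mathcal A|\ge2^{(1-o(1))k^2}$.

*Step 2: The costs.* For $\mu\in(0,1)^m$, let
$$\Sigma=\{\gamma(\mu):\gamma\in\mathcal A,\ \mu\in\operatorname{conv}Z_\gamma\}\subseteq[0,1].$$
Note that $0\in\Sigma$. Almost every $\mu$ lies on no rational hyperplane, and then distinct members of $\mathcal A$ have distinct values at $\mu$. Each set $\operatorname{conv}Z_\gamma$ contains a lattice simplex and so has volume at least $1/m!$. By averaging, we can fix such a $\mu$ with
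$$|\Sigma|\ge|\mathcal A|/m!\ge2^{(1-o(1))k^2}.$$

In pair $0$, let edge $1$ cost $f_e$ and edge $0$ cost $1$. In pair $i\ge1$, let edge $1$ cost $\kappa f_e/\mu_i$ and edge $0$ cost $\kappa f_e/(1-\mu_i)$, where $\kappa$ is large. Then $\lambda(D)=\kappa mD+\min(D,1)$.

For a flow of demand $D$, let $(s,\xi)$ be the flow-weighted average of the points $(p_0,p)$. Put
$$\chi_D(s)=Ds^2+1-s,\qquad \|\xi\|^2=\sum_i\frac{\xi_i^2}{\mu_i(1-\mu_i)} .$$
The average cost of the flow is
$$\kappa mD+\chi_D(s)+\kappa D\|\xi-\mu\|^2 .\tag{11}$$
Its potential divided by $D$ is the same expression with $D/2$ in place of $D$. We claim that, for each fixed $D>0$,
$$\lim_{\kappa\to\infty}\big(\lambda^*(D)-\kappa mD\big)=\min_{s\in\Sigma}\chi_D(s).\tag{12}$$

*Step 3: Upper bound in (12).* Let $\gamma\in\mathcal A$ satisfy $\mu\in\operatorname{conv}Z_\gamma$, and keep the paths $(\gamma(p),p)$ with $p\in Z_\gamma$. Every flow on them has $s=\gamma(\xi)$, and one of these flows has $\xi=\mu$. A WE minimizes the potential, so it satisfies
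$$\tfrac12\kappa D\|\xi-\mu\|^2\le\chi_{D/2}(\gamma(\mu))-\chi_{D/2}(\gamma(\xi))=O(\|\xi-\mu\|),$$
with a constant independent of $\kappa$. Thus $\|\xi-\mu\|=O(1/\kappa)$. By (11), the WE cost minus $\kappa mD$ tends to $\chi_D(\gamma(\mu))$.

*Step 4: Lower bound in (12).* For each $\kappa$, take a WE of cost $\lambda^*(D)$ on an optimal set of paths. Pass to a sequence $\kappa\to\infty$ that attains the lower limit and along which the support $\mathcal U$ is constant. From (11) and $\lambda^*\le\lambda$ we get $\kappa D\|\xi-\mu\|^2\le1$, so $\xi\to\mu$. The projection of $\mathcal U$ to $\{0,1\}^m$ therefore has $\mu$ in its convex hull. By the choice of $\mu$, it affinely spans $\mathbb R^m$.

The cost of a path $(p_0,p)$ is $(Ds-1)p_0$ plus an affine function of $p$, and it is constant on $\mathcal U$. If $Ds=1$ along the whole sequence, then $\chi_D(s)=1=\chi_D(0)$. Otherwise, there is an affine $\gamma$ with $p_0=\gamma(p)$ on $\mathcal U$. Then $\gamma\in\mathcal A$ and $s=\gamma(\xi)\to\gamma(\mu)\in\Sigma$. In both cases, (11) gives the lower bound.

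*Step 5: Counting pieces.* The function $\chi_D$ has its unique minimum at $1/(2D)$. So for each non-zero $s\in\Sigma$, the right side of (12) is affine with slope $s^2$ near $D=1/(2s)$. The functions $\lambda^*(D)-\kappa mD$ are concave. Their one-sided slopes at this point lie between secant slopes that converge to $s^2$. For large $\kappa$, the function $\lambda^*$ therefore has at least $|\Sigma|-1$ different slopes. ∎

### 5.2 Upper bounds

We finish by showing that our lower bounds have the right order, and that they disappear once an error is tolerated.

**Proposition 5.2** *(Families that suffice).* For every routing game:

1. $N_{\rm rev}$ is at most twice the number of pieces of $\lambda$, and hence at most $2^{\min(n,q)+1}$;
2. $N_0\le2^{\min(n,q^2)}$;
3. $N_\delta=O(\delta^{-1}q\log2q)$ for $0<\delta\le1$, with an absolute implied constant.

*Proof.* By Lemma 3.3, every piece of $\lambda^*$ is an affine extension that applies at all demands.

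*Part 1.* On a closed interval where $\lambda$ is affine, the function $\lambda-\lambda^*$ is convex, non-negative and piece-wise affine. Let $D'\le D''\le\infty$ be the endpoints of its zero set. If it has no zero, let $D'=D''$ be a minimizer. Take the piece of $\lambda^*$ immediately to the left of $D'$ and the piece immediately to the right of $D''$, as far as these sides lie in the interval. For each of them, $\lambda-u$ is positive just beyond the endpoint and does not decrease as we move away. These two functions reveal every occurrence of BP in the interval.

*Part 2.* By Lemma 3.3, only non-empty sets of at most $q$ paths are needed. There are at most $\min(2^n,n^q)$ of them, and $n\le2^q$.

*Part 3.* Let $D>0$. A WE on the set from Lemma 3.3 has a path carrying at least $D/q$. Its cost $\lambda^*(D)$ is a sum of at most $2q$ terms $\beta_e$ and $\alpha_ef_e$, where $D/q\le f_e\le D$. Considering the largest term, we find an edge $e$ with
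$$\lambda^*(D)\in[\beta_e,\,2q\beta_e]\qquad\text{or}\qquad\lambda^*(D)/D\in[\alpha_e/q,\,2q\alpha_e].$$
Cover each of these $2q$ intervals by $O(\delta^{-1}\log2q)$ cells of the form $[a,(1+\delta)a]$. We choose one piece of $\lambda^*$ per cell. Since $\lambda^*$ is concave and non-negative, each piece $u$ is non-decreasing and has $u(D)/D$ non-increasing.

For a cell of the first kind, let $J$ be the set of positive demands at which $\lambda^*(D)$ lies in the cell. If $J$ is non-empty, choose the last piece $u$ whose interval meets $J$, say at $D_1$. Any $D\in J$ either belongs to the interval of this piece or satisfies $D\le D_1$. In the latter case,
$$u(D)\le u(D_1)=\lambda^*(D_1)\le(1+\delta)\lambda^*(D).$$
For a cell of the second kind, define $J$ using $\lambda^*(D)/D$, choose the first piece that meets $J$, and argue in the same way with $u(D)/D$. ∎

Combining this with Corollary 4.6 and Proposition 5.1 gives the worst cases. Over games with at most $q$ edges, the maximum of $N_{\rm rev}$ is $2^{\Theta(q)}$ and the maximum of $N_0$ is $2^{\Theta(q^2)}$. Over games with at most $n$ paths, both maxima are $2^{\Theta(n)}$. The two numbers can be far apart in a single game: the chains constructed in Proposition 5.1 have $N_{\rm rev}\le4$.

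## 6 Conclusion

For single origin-destination games with affine costs, we have determined how many affine extensions are needed in the worst case, up to the constant in the exponent. No rule can always select a polynomial list that reveals BP at every demand where it occurs. Giving the tightest bounds can require far more functions than the network has subgraphs. Deciding whether BP persists throughout a range is $\Pi_2^p$-complete, whichever test is used.

A short list does exist once a relative error is accepted, but our proof gives no efficient way to find it. It would be useful to know for which $\delta$ such a list can be computed in polynomial time under path removal. We also leave open the base of the exponential in Corollary 4.6, and whether Proposition 4.1 holds for planar networks.

## Appendix A: Membership in Corollary 4.7

We first check that every piece of every $\lambda_{\mathcal S}$ has coefficients of polynomial bit length. Write the path costs as $Af+\beta$, where $A$ is symmetric and positive semi-definite. Choose two demands in the piece at which there are WE with the same support $\mathcal U$. Consider the following linear system in $(f,\Lambda)$, without sign constraints:
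$$f_p=0\ \ (p\notin\mathcal U),\qquad\sum_pf_p=D,\qquad(Af+\beta)_p=\Lambda\ \ (p\in\mathcal U).$$
It is solvable for two values of $D$, and hence for all. The difference $g$ of two solutions $f$ for the same $D$ satisfies $g^\top Ag=0$, so $Ag=0$. Thus the system determines $\Lambda$ as an affine function of $D$, and this function is the piece. Cramer's rule bounds the bit length of its values at $D=0$ and $D=1$.

In either version, the set of demands without BP is closed. Suppose that it meets $[D^-,D^+]$, and let $D$ be its smallest element there. If $D>D^-$, then some admissible $\mathcal S$ is improving immediately to the left of $D$, while $\lambda_{\mathcal S}(D)=\lambda(D)$. So $D$ is the crossing point of two distinct affine pieces. In all cases, $D$ has polynomial bit length.

The answer is therefore positive if and only if, for every $D$ in the range of polynomially bounded bit length, there are an admissible set $\mathcal S$, a WE on $\mathcal S$ and a WE on $\mathcal P$ such that the first has lower cost. Once the paths allowed to carry flow are fixed, the WE conditions are linear equations and inequalities. Both flows can thus be chosen with polynomial bit length and checked in polynomial time. This places the problem in $\Pi_2^p$. ∎
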